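# How Far Can Off-Policy Policy Gradient Fall Below Its Behavior Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether off-policy actor-critic without state distribution correction (Off-PAC), given an exact critic and started at the behavior policy, can end up worse than that policy. We first determine which update fields occur under state aliasing: every polynomial field consistent with the performance difference lemma, and with returns in $(0,1)$, is realized exactly by a finite MDP. We then compute the worst case for every smooth, identifiable actor. If the behavior policy has return $b$, the worst time-averaged return during training is exactly $\kappa b/(1-b+\kappa b)$, where $\kappa\in[0,1]$ is a geometric constant of the actor. A softmax table with two actions has $\kappa=1$ and loses nothing. With three actions and two observations, its return can fall from $1-\varepsilon$ to below $\varepsilon$ and stay there, although every stationary point is exactly as good as the behavior policy.

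## 1 INTRODUCTION

Learning from logged decisions is most attractive where experiments are risky, as in medicine or education. In such settings the first thing to ask of a learning method is that it should not degrade the policy already in use.

Liu et al. (2019) study this batch setting with an actor-critic method, OPPOSD, that reweights states by an estimate of $d^\pi/d^\mu$. Their baseline is Off-PAC (Degris et al., 2012), which omits this ratio, and they warm-start both methods by cloning the behavior policy $\mu$. They motivate the correction with an example in which states are aliased, the critic is exact, and the Off-PAC update vanishes. In that example $\mu$ lies outside the policy class and the actor never moves. This leaves a question about the warm start: *if both the cloning and the critic are perfect, how much harm can the missing ratio do?*

There is a reason to expect none. The performance difference lemma writes $R^\pi-R^\mu$ as an average over the states visited by $\mu$, which are the states Off-PAC uses. For a softmax table, it follows that no stationary point is worse than $\mu$.

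We show that this expectation is wrong, and we measure by how much.

1. The performance difference lemma and the range of the rewards are the only restrictions on the Off-PAC update (Theorem 1).
2. In the worst case, training multiplies the odds $R/(1-R)$ of the time-averaged return by a constant $\kappa$, given by a ratio of line integrals in parameter space (Theorem 2).
3. An actor either returns to the level of $\mu$ along every bounded run, or it can lose essentially all of its return permanently (Theorem 3).
4. Softmax actors with linearly independent features lose nothing if and only if there are two actions and the features are orthogonal (Theorem 4).

**Related Work.** Imani et al. (2018) and Liu et al. (2019) show that Off-PAC can miss the best policy in its class under aliasing. Without aliasing, Laroche and Tachet des Combes (2021) prove convergence to optimality for general state weightings. Nota and Thomas (2020) study a different mismatch, which comes from dropping the discount, and show that the resulting field is not a gradient and can converge to the worst policy. We know of no earlier description of all Off-PAC fields, and of no sharp comparison with the behavior policy.

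The closest positive result is the robust policy improvement property of Cheng et al. (2022), who combine the performance difference lemma with an actor that has no regret against $\mu$. Our case $\kappa=1$ is that argument in continuous time. The closest negative results come from online learning. Hennes et al. (2019) observed that softmax policy gradient accumulates regret. Barakat et al. (2026) and Soleymani et al. (2026) force linear regret on gradient descent by driving it around a loop with a nonzero line integral, and we use the same device. Their adversary chooses a sequence of losses. Ours must commit to one MDP with returns in $[0,1]$, and we obtain the exact loss as well as failure at every late iterate.

Theorem 1 resembles the universality theorems for excess demand (Debreu, 1974) and replicator dynamics (Andrade et al., 2021). Its proof uses the complex Riesz product of Salem and Zygmund (1947). Our loops are adapted from Carnot's cycle and from Carathéodory (1909).

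## 2 PRELIMINARIES

Fix $m\ge1$ observations and $k\ge2$ actions. An MDP has finitely many states, rewards in $[0,1]$, an initial distribution, a discount $\gamma\in(0,1)$, and an observation $o(s)$ for each state. Policies depend on the state only through its observation. They form a product of simplices $\Pi\subset\mathbb R^{m\times k}$, with relative interior $\Pi^\circ$ and tangent space
$$\mathcal V=\Big\{v:\ \textstyle\sum_a v(o,a)=0\text{ for every }o\Big\}.$$
The behavior policy $\mu\in\Pi^\circ$ is fixed, so the data covers every policy.

The return $R^\pi=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tr_t$ and the discounted state distribution $d^\pi$ are normalized, while $Q^\pi$ is not. The *Off-PAC field* $g:\Pi\to\mathcal V$ is defined by
$$\langle g(\pi),v\rangle=\sum_s d^\mu(s)\sum_a v(o(s),a)\,Q^\pi(s,a),\qquad v\in\mathcal V.$$
Replacing $d^\mu$ by $d^\pi$ gives the true gradient. The performance difference lemma (Kakade and Langford, 2002) states that $R^\mu-R^\pi=\mathbb E_{s\sim d^\mu,a\sim\mu}[Q^\pi(s,a)-V^\pi(s)]$. In our notation,
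$$R^\pi-R^\mu=\langle g(\pi),\pi-\mu\rangle.\tag{1}$$

**Definition 1.** An *actor* consists of a smooth embedding $\theta\mapsto\pi_\theta$ of $\mathbb R^d$, $d\geq1$, whose image $\mathcal M$ is closed in $\Pi^\circ$ and contains $\mu=\pi_{\theta_0}$, together with a smooth, symmetric, positive definite preconditioner $B(\theta)$.

This includes log-linear classes with ordinary or natural gradients, once redundant parameters are removed. Let $J(\theta):\mathbb R^d\to\mathcal V$ be the Jacobian of $\pi_\theta$. The warm-started *Off-PAC flow* and its average return are
$$\dot\theta=B(\theta)J(\theta)^\top g(\pi_\theta),\qquad\theta(0)=\theta_0,\qquad \bar R_T=\frac1T\int_0^TR^{\pi_{\theta(t)}}\,dt.\tag{2}$$
With the exact state distribution correction, the return along the flow never decreases.

*Sampled Off-PAC* draws independent pairs $s_n\sim d^\mu$, $a_n\sim\mu(\cdot|s_n)$ and updates
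$$\theta_{n+1}=\theta_n+\eta_nB(\theta_n)\frac{\nabla_\theta\pi_{\theta_n}(a_n|s_n)}{\mu(a_n|s_n)}\,Q^{\pi_{\theta_n}}(s_n,a_n).\tag{3}$$
We view it as a path that spends time $\eta_n$ at $\theta_n$.

## 3 A DESCRIPTION OF ALL OFF-PAC FIELDS

Equation (1) implies that $R^\mu+\langle g(\pi),\pi-\mu\rangle\in[0,1]$. Our first result is a converse.

**Theorem 1.** *Let $g:\Pi\to\mathcal V$ be a polynomial map, and suppose that $R(\pi):=b+\langle g(\pi),\pi-\mu\rangle$ lies in $(0,1)$ for all $\pi\in\Pi$. For every $\gamma$ close enough to $1$, there is an MDP with deterministic transitions whose Off-PAC field is exactly $g$ and whose return is exactly $R$.*

The proof is in Appendix A. The field needs no rescaling, which is what lets us obtain sharp constants later.

**Constructing the MDP.** The state records the actions taken so far, and the reward is a function of the completed record. For example, take one observation, three actions and uniform $\mu$. Pay $1$, $1/2$ or $0$ according to whether the first action beats, ties or loses to the second at rock-paper-scissors. All policies have the same return. Off-PAC, however, credits the first action against $\pi$ and the second against $\mu$, so it plays rock-paper-scissors against itself. The proof repeats components of this kind, which move the actor without affecting the return, and combines them so that the reward stays bounded.

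If we allow rescaling, neither a long horizon nor a large mismatch is needed.

**Proposition 1.** *For every polynomial $g:\Pi\to\mathcal V$, every $\gamma\in(0,1)$ and every $\delta>0$, some MDP has a positive multiple of $g$ as its Off-PAC field and satisfies $|d^\pi(s)/d^\mu(s)-1|\le\delta$ for all $s$ and all $\pi\in\Pi$.*

## 4 SAFETY RESULT

We give two results, one for the average return and one for late iterates. Both come from rewriting (1) in terms of the motion of the parameters. Decompose
$$\pi_\theta-\mu=J(\theta)\xi(\theta)+\nu(\theta),\qquad J(\theta)^\top\nu(\theta)=0,$$
and define the one-form $\omega_\theta(u)=\xi(\theta)^\top B(\theta)^{-1}u$. These objects depend on the actor and on $\mu$, but not on the MDP. Call the actor *flat* if $\mathcal M$ is the intersection of $\Pi^\circ$ with an affine subspace.

**Lemma 1.** *The actor is flat if and only if $\nu\equiv0$. In that case, every solution of the differential equation in (2) satisfies*
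$$R^{\pi_\theta}-R^\mu=\omega_\theta(\dot\theta).\tag{4}$$

In particular, every stationary point of a flat actor has return exactly $R^\mu$.

**The worst average return.** A *loop* is a closed, piecewise $C^1$ path $c$ in $\mathbb R^d$. Let $W_+(c)$ and $W_-(c)$ be the integrals of the positive and negative parts of $\omega(\dot c)$, so that both are nonnegative.

**Definition 2.** For a flat actor, let
$$\kappa=\inf\{W_+(c)/W_-(c):\ c\text{ is a loop with }W_-(c)>0\}.$$
For any other actor, let $\kappa=0$.

Traversing a path out and back shows that $\kappa\le1$. By Stokes' theorem, a flat actor has $\kappa=1$ if and only if $d\omega=0$.

**Theorem 2.** *Fix an actor and $b\in(0,1)$.*

*(a) In every MDP with $R^\mu=b$, and at every time $T>0$ up to which the flow exists,*
$$\bar R_T\ \ge\ \frac{\kappa b}{1-b+\kappa b}.$$

*(b) For every $\varepsilon>0$, there is an MDP with $R^\mu=b$ in which the flow is bounded and*
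$$\limsup_{T\to\infty}\bar R_T\ \le\ \frac{\kappa b}{1-b+\kappa b}+\varepsilon.$$

**Permanent collapse.** A poor average still leaves room for occasional good iterates, which one could look for by evaluating checkpoints, as Liu et al. (2019) do. The next result says when such iterates must keep appearing. Call a loop *descending* if $\omega(\dot c)$ is bounded above by a negative constant.

**Theorem 3.** *(a) Suppose that the actor is not flat, or that it has a descending loop. For all $b\in(0,1)$ and $\varepsilon>0$, there is an MDP with $R^\mu=b$ in which the flow is bounded and $R^{\pi_{\theta(t)}}\le\varepsilon$ for all large $t$.*

*(b) For every other actor, $\limsup_{t\to\infty}R^{\pi_{\theta(t)}}\ge R^\mu$ in every MDP in which the flow is bounded.*

*(c) A flat actor has a descending loop whenever $\omega\wedge d\omega\not\equiv0$.*

In case (a) we say that the actor *can collapse*. Appendix B proves Lemma 1 and both theorems.

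It also shows that Theorems 2(b) and 3(a) hold for sampled Off-PAC. For every $p>0$, their conclusions hold with probability at least $1-p$ whenever the deterministic step sizes satisfy $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2$ is below a threshold depending on $p$ and the MDP.

The fields used in Theorem 3(a) are polynomial, so Proposition 1 applies to them. Multiplying $g$ by a positive constant rescales time and, by (1), rescales $R^\pi-R^\mu$. Hence an actor that can collapse can have $\limsup_tR^{\pi_{\theta(t)}}<R^\mu$ at any discount, even when all state ratios are within $\delta$ of $1$. The size of this loss depends on $\gamma$ and $\delta$.

## 5 SOFTMAX ACTORS

Let $\theta\in\mathcal V$ be the centered logits, so that $\pi_\theta(a|o)\propto e^{\theta(o,a)}$. This class is all of $\Pi^\circ$ and is therefore flat.

**Ordinary gradients.** Suppose the logits are $\langle w_a,x(o)\rangle$ for linearly independent features $x(o)$, and we run gradient ascent on the weights $w_a$. Then $B=K\otimes I$, where $K$ is the Gram matrix of the features. A softmax table has $K=I$.

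**Theorem 4.** *Consider the softmax actor with $B=K\otimes I$, for any positive definite $K$ and any $\mu\in\Pi^\circ$.*

*(a) We have $\kappa=1$ if and only if $k=2$ and $K$ is diagonal.*

*(b) If $m=1$ and $k\ge3$, then $\kappa=0$, yet $\limsup_tR^{\pi_{\theta(t)}}\ge R^\mu$ in every MDP.*

*(c) The actor can collapse if $m\ge2$ and $k\ge3$. It can also collapse if $m\ge3$, $k=2$ and $K$ is not diagonal.*

The proof is in Appendix C. For a softmax table, the infima over all MDPs with $R^\mu=b$ are as follows.

| Actor | Long-run average return | $\limsup$ of the return |
|---|---|---|
| two actions | $b$ | $b$ |
| three or more actions, one observation | $0$ | $b$ |
| three or more actions, two or more observations | $0$ | $0$ |

**Natural gradients.** For $B=J^{-1}$ we get $\omega=dS$ with $S=\sum_o\mathrm{KL}(\mu(\cdot|o)\,\|\,\pi_\theta(\cdot|o))$, so $\kappa=1$. A policy-dependent step size, $B=J^{-1}/\lambda(\theta)$, gives $\omega=\lambda\,dS$. If $d\ge2$, and $\lambda$ takes values in $[\lambda_0,1]$ and attains both endpoints on one level set of $S$, then $\kappa=\lambda_0$ by Lemma 4 in Appendix C. Thus every value of $\kappa$ occurs.

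**Curved classes.** No preconditioner protects a class that is not flat. An example is the logistic policy with logits $\theta$ and $2\theta$ at two observations.

## 6 DISCUSSION

Without state distribution correction, a perfect critic and a perfect warm start do not protect the behavior policy's return. The protection that remains is determined by the geometry of the actor, and for most softmax actors there is none.

These are worst-case results. The MDPs that attain them have discounts close to $1$, and we do not bound their size. The positive guarantees concern the flow (2). Definition 1 excludes optimizers with memory, such as Adam, and networks whose update is not determined by the current policy. In the one case of Theorem 4 not fully settled, $m=k=2$ with non-diagonal $K$, we know that $\kappa<1$ but have not evaluated it. The exact worst case at a fixed discount, or under a fixed bound on $d^\pi/d^\mu$, remains open.

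## A Proof of Theorem 1

**Tree MDPs.** A *round* consists of $m$ steps, which show the observations $1,\dots,m$ in order. We identify the actions taken in round $j$ with a deterministic policy $z_j\in\Pi$. Let $N$ be a multiple of $m$, and let $o_t$ be the observation at step $t$. For a real function $f$ of $N$ actions, define the multilinear form
$$\hat f(y_1,\dots,y_N)=\sum_{a_1,\dots,a_N}f(a_1,\dots,a_N)\prod_{t=1}^Ny_t(o_t,a_t),$$
and set
$$R_f(\pi)=\hat f(\pi,\dots,\pi),\qquad\langle g_f(\pi),v\rangle=\sum_{t=1}^N\hat f(\underbrace{\mu,\dots,\mu}_{t-1},v,\pi,\dots,\pi).\tag{5}$$
Both are linear in $f$, and telescoping gives $R_f(\pi)-R_f(\mu)=\langle g_f(\pi),\pi-\mu\rangle$. A slot on which $f$ does not depend contributes a factor $1$ when it holds a policy and $0$ when it holds $v\in\mathcal V$. So adding unused rounds changes neither $R_f$ nor $g_f$.

Suppose $0\le f\le\gamma^N$. Take as states the action strings of length at most $N$, starting from the empty string. A string of length $t-1<N$ shows $o_t$, pays nothing, and is extended by the chosen action. A string of length $N$ is absorbing and pays $\gamma^{-N}f$ at every step.

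The return of this MDP is $R_f$. At a string $s$ of length $t-1<N$,
$$d^\mu(s)=(1-\gamma)\gamma^{t-1}\Pr\nolimits_\mu(s),\qquad Q^\pi(s,a)=\frac{\gamma^{1-t}}{1-\gamma}\,\mathbb E_\pi[f\mid s,a].$$
At absorbing states, $Q^\pi$ does not depend on the action. Hence the Off-PAC field is $g_f$. It therefore suffices to find $f$ with values in $(0,1)$ such that $R_f=R$ and $g_f=g$.

**Step 1: any field, with unrestricted rewards.** For a polynomial $p$ on $\Pi$, define a function $q_p$ of $\deg p$ rounds by replacing each monomial $\pi_{\alpha_1}\cdots\pi_{\alpha_r}$ with $z_{1,\alpha_1}\cdots z_{r,\alpha_r}$. Rounds are independent, so $R_{q_p}=p$. For $u\in\mathcal V$, let
$$h=\langle u,z_1-\mu\rangle\,q_p(z_2,z_3,\dots).$$
The first factor is a sum of $m$ terms. The $o$-th term depends only on the action at step $o$ and has mean zero under $\mu$.

For this term, the summands of (5) with $t<o$ vanish because $v$ occupies an unused slot. Those with $t>o$ vanish because $\mu$ occupies slot $o$. The summand with $t=o$ equals $p(\pi)\sum_au(o,a)v(o,a)$. Summing over $o$ gives $g_h=p\,u$, and also $R_h=p\,\langle u,\pi-\mu\rangle$.

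By linearity, every polynomial field $G$ equals $g_h$ for some function $h$ of $\deg G+1$ rounds, with $R_h=\langle G,\pi-\mu\rangle$.

**Step 2: the right return, with bounded rewards.** Let $r=\max(1,\deg R)$. Let $f_0$ be the average of $q_R(z_{i_1},\dots,z_{i_r})$ over all tuples of distinct indices in $\{1,\dots,n\}$. Then $R_{f_0}=R$.

The average over all tuples, distinct or not, is $R(n^{-1}\sum_iz_i)$, which lies in the compact set $R(\Pi)\subset(0,1)$. The two averages differ by $O(1/n)$ uniformly. We fix $n$ large enough that $f_0$ takes values in $(0,1)$.

**Step 3: correcting the field with small rewards.** The field $G=g-g_{f_0}$ satisfies $\langle G,\pi-\mu\rangle=0$. Step 1 gives $h$ with $g_h=G$ and $R_h\equiv0$. Let $h_1,\dots,h_L$ be copies of $h$ on consecutive disjoint blocks of rounds, and put
$$f_1=\frac1{\sqrt L}\operatorname{Im}\prod_{l=1}^L\Big(1+\frac{\mathrm i\,h_l}{\sqrt L}\Big).$$
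The modulus of the product is at most $(1+\|h\|_\infty^2/L)^{L/2}$, so
$$\|f_1\|_\infty\le L^{-1/2}\exp(\|h\|_\infty^2/2).$$

On expanding, $f_1$ equals $L^{-1}\sum_lh_l$ plus a linear combination of products of at least three distinct $h_l$. The multilinear form of such a product factors over blocks. In each term of (5), at least one of its blocks holds only $\mu$ or only $\pi$, and contributes the factor $R_h(\mu)=0$ or $R_h(\pi)=0$. These products therefore contribute nothing, so $R_{f_1}\equiv0$ and $g_{f_1}=G$.

For large $L$, the function $f=f_0+f_1$ takes values in $(0,1)$ and has the required return and field. ∎

**Proof of Proposition 1.** Modify the tree so that it records the chosen action with probability $\zeta$, and otherwise records an independent draw from $\mu(\cdot|o_t)$. Under $\pi$, the recorded actions follow $\pi^\zeta=\mu+\zeta(\pi-\mu)$.

By Step 1, choose $f$ with $g_f(\mu+x)=g(\mu+x/\zeta)$. Its length $N=m(\deg g+1)$ does not depend on $\zeta$. Let the absorbing states pay $1/2+\alpha f$, with $\alpha>0$ small enough that this lies in $[0,1]$. The Off-PAC field is then
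$$\gamma^N\alpha\zeta\,g_f(\pi^\zeta)=\gamma^N\alpha\zeta\,g(\pi).$$
Every state ratio lies between $(1-\zeta)^N$ and $(1+\zeta/\min_{o,a}\mu(a|o))^N$, so a small $\zeta$ suffices. ∎

## B Proof of Theorems 2 and 3

We first prove Lemma 1 and two abstract results. One turns a prescribed motion into an MDP, and the other simplifies loops.

**Proof of Lemma 1.** If the actor is flat, then $\pi-\mu$ is tangent to $\mathcal M$ at every $\pi\in\mathcal M$, so $\nu\equiv0$.

Conversely, suppose the vector field $\pi\mapsto\pi-\mu$ is tangent to $\mathcal M$. Since $\mathcal M$ is closed in $\Pi^\circ$, an integral curve that starts in $\mathcal M$ stays in it while it remains in $\Pi^\circ$. So $\mathcal M$ contains the segment from $\mu$ to each of its points, and therefore lies in $(\mu+T_\mu\mathcal M)\cap\Pi^\circ$. It is closed in this convex set, and it is open in it because the dimensions agree. Hence the two sets are equal.

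Finally, (1) gives $R^{\pi_\theta}-R^\mu=\xi^\top J^\top g=\xi^\top B^{-1}\dot\theta$. ∎

**Lemma 2.** *Fix $b\in(0,1)$. Let $\Lambda\subset\mathbb R^d$, a velocity $F_\Lambda$ on $\Lambda$, and a function $r:\Lambda\to(0,1)$ be of one of two kinds.*

1. *$\Lambda$ is a point at which $\nu\ne0$, $F_\Lambda=0$, and $r<b$.*
2. *$\Lambda$ is a smooth embedded circle, $F_\Lambda$ is a smooth nowhere-zero tangent field, and $r=b+\omega(F_\Lambda)$.*

*Let $\bar r$ be the time average of $r$ along this motion. For every $\varepsilon>0$, there is an MDP with $R^\mu=b$ in which the flow (2) is bounded and*
$$\limsup_T\bar R_T\le\bar r+\varepsilon,\qquad\limsup_tR^{\pi_{\theta(t)}}\le\max r+\varepsilon.$$
*The same holds for (3) with probability at least $1-p$, provided $\sum\eta_n=\infty$ and $\sum\eta_n^2$ is small enough.*

*Proof.* **Step 1: target dynamics.** Let $\mathrm{pr}$ be the nearest-point projection onto $\Lambda$, which is smooth on a tubular neighborhood. There, set
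$$F_0(\theta)=F_\Lambda(\mathrm{pr}\,\theta)-(\theta-\mathrm{pr}\,\theta).$$
The two terms are orthogonal, so the distance to $\Lambda$ decays as $e^{-t}$ under $F_0$. Cut $F_0$ off smoothly outside a smaller tube.

If $\theta_0\notin\Lambda$, the component of $\mathbb R^d\setminus\Lambda$ containing $\theta_0$ also contains a point $y$ of the smaller tube. Any point of a connected manifold can be moved to any other by a compactly supported diffeomorphism (the homogeneity lemma; Milnor, 1965, §4). Push $F_0$ forward by such a diffeomorphism of this component, taking $y$ to $\theta_0$. If $\theta_0\in\Lambda$, no change is needed. In both cases we obtain a smooth, compactly supported field $F$ that equals $F_0$ near $\Lambda$ and carries $\theta_0$ toward $\Lambda$.

The open set where $\omega(F)\in(-b,1-b)$ contains $\Lambda$. Multiply $F$ by a smooth function with values in $[\lambda_0,1]$ that equals $1$ near $\Lambda$ and equals $\lambda_0$ outside this set. For small $\lambda_0>0$ we then have $\omega(F)\in(-b,1-b)$ everywhere, and the orbits are unchanged.

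**Step 2: target field.** Let $J^+$ be the pseudoinverse of $J$, and define
$$g^*(\pi_\theta)=(J^+)^\top B^{-1}F+\beta\nu,\qquad R^*(\theta)=b+\langle g^*(\pi_\theta),\pi_\theta-\mu\rangle.$$
Then $BJ^\top g^*=F$ and $R^*=b+\omega(F)+\beta\|\nu\|^2$.

For a circle, take $\beta=0$. For a point, take $\beta=-(b-r)\chi/\|\nu\|^2$, where $\chi$ is a $[0,1]$-valued bump function that equals $1$ at $\Lambda$ and is supported where $\nu\ne0$ and $|\omega(F)|<r$. In both cases $R^*$ takes values in $(0,1)$ and equals $r$ on $\Lambda$.

The field $g^*$ has compact support in $\mathcal M$. Set it to zero on $\partial\Pi$, and extend it continuously from the closed set $\mathcal M\cup\partial\Pi$ to $\Pi$. Multiply the extension by a continuous $[0,1]$-valued function that equals $1$ on this closed set and vanishes wherever $b+\langle g^*,\pi-\mu\rangle\notin(0,1)$. Now $b+\langle g^*,\pi-\mu\rangle\in(0,1)$ on all of $\Pi$.

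By compactness, every polynomial $g$ uniformly close to $g^*$ satisfies the hypothesis of Theorem 1. Such polynomials exist by the Weierstrass theorem.

**Step 3: nearby paths behave alike.** Let $\Phi$ be the flow of $F$, and let $\tau$ be the period on $\Lambda$, with $\tau=1$ for a point. Let $U$ be the closed $\rho$-neighborhood of $\Lambda$. Choose $\rho$ so small that $F=F_0$ on $U$ and
$$|R^*(\Phi_uy)-R^*(\Phi_u\mathrm{pr}\,y)|\le\varepsilon/3\qquad(y\in U,\ 0\le u\le\tau).$$
The set $U$ is forward invariant. On every orbit segment of duration $\tau$ in $U$, the function $R^*$ has average at most $\bar r+\varepsilon/3$ and maximum at most $\max r+\varepsilon/3$.

Choose a multiple $T_0$ of $\tau$ such that $\Phi_{T_0}$ maps $U\cup\{\theta_0\}$ to within $\rho/2$ of $\Lambda$. Choose $\delta<\min(1,\rho/2)$ such that $R^*$ varies by at most $\varepsilon/3$ over distance $\delta$. Suppose that a path from $\theta_0$ satisfies
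$$\|\theta(jT_0+u)-\Phi_u\theta(jT_0)\|\le\delta\qquad(j=0,1,\dots,\ \ 0\le u\le T_0).\tag{6}$$
By induction, $\theta(jT_0)\in U$ for all $j\ge1$. So the two claimed bounds hold for $R^*$ along this path, with $2\varepsilon/3$ in place of $\varepsilon$.

**Step 4: Off-PAC is such a path.** This step is the usual ODE method (Borkar, 2008). Let $D$ be the closed $1$-neighborhood of $U\cup\Phi_{[0,T_0]}\theta_0$. Let $\ell$ be a Lipschitz constant of $F$, and put $\delta'=\delta e^{-\ell T_0}$.

Choose the polynomial $g$ so close to $g^*$ that $F_g=BJ^\top g$ satisfies $T_0\sup_D\|F_g-F\|\le\delta'/2$, and the MDP from Theorem 1 satisfies $|R^{\pi_\theta}-R^*(\theta)|\le\varepsilon/3$. Up to its first exit from $D$, the flow (2) satisfies
$$\Big\|\theta(t)-\theta(t')-\int_{t'}^tF(\theta(u))\,du\Big\|\le\delta'\qquad(0\le t-t'\le T_0).\tag{7}$$
Grönwall's inequality gives (6) up to and including the exit time. But (6) keeps the path within $\delta<1$ of $U\cup\Phi_{[0,T_0]}\theta_0$, so there is no exit. This proves the lemma for the flow.

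For (3), the increment is $\eta_n(F_g(\theta_n)+X_n)$, where $X_n$ is a martingale difference with $\|X_n\|\le C$ while $\theta_n\in D$. Let $M_n=\sum_{i<n}\eta_iX_i$, stopped at the first exit from $D$. Up to and including that time, the left side of (7) is at most
$$\delta'/2+2\sup_n\eta_n\,\sup_D\|F_g\|+2\sup_n\|M_n\|.$$
Doob's inequality gives
$$\Pr\Big(\sup_n\|M_n\|>\delta'/8\Big)\le\frac{64C^2}{\delta'^2}\sum_n\eta_n^2.$$
So (7) holds with probability at least $1-p$ when $\sum\eta_n^2$ is small, and the same argument applies. ∎

**Lemma 3.** *If some loop satisfies $W_+<\kappa'W_-$ with $\kappa'<1$, then so does a smooth embedded circle. If some loop is descending, then so is a smooth embedded circle.*

*Proof.* Inscribe a fine polygon whose vertices include the break points of the loop. Positions and velocities converge uniformly as the mesh shrinks, so either property is preserved.

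Subdivide the polygon at crossings and at the ends of overlaps. It becomes a closed walk in a finite embedded graph, which splits into simple polygons and edges traversed out and back. The quantity $W_+-\kappa'W_-$ is additive and is nonnegative on an out-and-back edge, so it is negative on some simple polygon. A descending walk has no out-and-back edges, and each of its simple polygons is descending.

Finally, round each corner inside a small ball, using directions that are convex combinations of the two adjacent directions. This keeps the curve embedded, changes $W_\pm$ arbitrarily little, and preserves descent. ∎

**Proof of Theorem 2.** (a) The claim is trivial when $\kappa=0$, so assume the actor is flat. Close the trajectory on $[0,T]$ by the straight segment in policy space from $\pi_{\theta(T)}$ to $\mu$. Along this segment the parameter velocity is a negative multiple of $\xi$, so $\omega\le0$ on it. Closing the path thus leaves $W_+$ unchanged and can only increase $W_-$.

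Write $R_t=R^{\pi_{\theta(t)}}$. Definition 2 and (4) give
$$\int_0^T\big[(R_t-b)_+-\kappa(b-R_t)_+\big]\,dt\ge0.$$
Since $\kappa\le1$, the integrand is a convex function of $R_t\in[0,1]$. It therefore lies below its chord, $(1-b)R_t-\kappa b(1-R_t)$. Hence $(1-b)\bar R_T\ge\kappa b(1-\bar R_T)$, which is the claim.

(b) If $\kappa=1$, use the constant reward $b$. If the actor is not flat, apply Lemma 2 to a point with small $r$. Otherwise, fix $\kappa'\in(\kappa,1)$. By Lemma 3, there is a smooth embedded circle $c(x)$, $x\in\mathbb R/\mathbb Z$, with $W_+<\kappa'W_-$.

Put $a(x)=\omega(c'(x))$, and traverse the circle with $dt=\sigma(x)\,dx$, where $\sigma$ is smooth and
$$\sigma>\frac{a_+}{1-b}+\frac{a_-}{b}.$$
Then $r=b+a/\sigma$ lies in $(0,1)$. As $\sigma$ approaches this lower bound uniformly,
$$\bar r=b+\frac{W_+-W_-}{\int\sigma}\ \longrightarrow\ \frac{bW_+}{bW_++(1-b)W_-}\ \le\ \frac{\kappa'b}{1-b+\kappa'b}.$$
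Take $\kappa'$ close to $\kappa$ and apply Lemma 2. ∎

**Proof of Theorem 3.** (a) Fix $0<r<\min(b,\varepsilon/3)$. If the actor is not flat, use a point with $\nu\ne0$. Otherwise, take a descending circle from Lemma 3 and traverse it at the speed that makes $\omega(F_\Lambda)=r-b$. In both cases, apply Lemma 2 with accuracy $\varepsilon/3$.

(b) Suppose the conclusion fails. By (4), $\omega(\dot\theta)\le-\alpha<0$ for all large $t$. Since the trajectory is bounded, there are large times $t_1<t_2-1$ for which $\Delta=\theta(t_1)-\theta(t_2)$ is arbitrarily small. Add $(t-t_2+1)\Delta$ to the path on $[t_2-1,t_2]$. This closes the path on $[t_1,t_2]$ and changes positions and velocities by at most $\|\Delta\|$. For small $\Delta$ the resulting loop is descending, a contradiction.

(c) Choose a point, and a three-dimensional affine subspace through it, on which $\omega\wedge d\omega$ is nonzero. Darboux's theorem (Geiges, 2008, Theorem 2.5.1) states that such a form on a three-manifold equals $dz-y\,dx$ in suitable local coordinates centered at that point. For small $\rho$, the loop
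$$(x,y,z)=\big(\rho\cos t,\ -\rho\sin t,\ -\tfrac14\rho^2\sin2t\big)$$
has $\omega(\dot c)=-\rho^2/2$. ∎

## C Details for Softmax Actors

**Lemma 4.** *Consider a flat actor with $d\ge2$ and $\omega=\lambda\,dS$, where $\lambda>0$ is continuous and $S$ is smooth, strictly convex and coercive. Then $\kappa\ge\inf\lambda/\sup\lambda$. Moreover, $\kappa\le\lambda(y)/\lambda(x)$ whenever $S(x)=S(y)>\min S$.*

*Proof.* Around a loop, the total increase of $S$ equals its total decrease. This gives the first bound.

For the second, the level sets above the minimum are smooth spheres of dimension $d-1\ge1$, so they are connected. Start at $y$ and increase $S$ by $\delta$ along its gradient. Move within the new level set to the gradient line through $x$, descend to $x$, and return to $y$ within the original level set. This Carnot cycle has $W_+=\lambda(y)\delta+o(\delta)$ and $W_-=\lambda(x)\delta+o(\delta)$. ∎

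**Proof of Theorem 4.** In this proof a subscript $o$ denotes the block of observation $o$. We have $J_o=\operatorname{diag}(\pi_o)-\pi_o\pi_o^\top$. Solving $J_o\xi_o=\pi_o-\mu_o$ shows that $\xi_o$ is the vector $-\mu_o/\pi_o$, centered to have sum zero. Equivalently,
$$\xi_o=Z_o\nabla Y_o,\qquad Z_o=\sum_ae^{\theta(o,a)},\qquad Y_o=\sum_a\mu(a|o)e^{-\theta(o,a)},$$
where the gradient is taken within the centered vectors. On that space $Y_o$ is strictly convex and coercive. With $A=K^{-1}$,
$$\omega=\sum_{o,o'}A_{oo'}\langle\xi_o,d\theta_{o'}\rangle.$$

Let $v$ be the centered indicator of the first action. On the line $\theta_o=(\theta_0)_o+yv$, direct substitution gives $\xi_o=\psi_o(y)v$, where
$$\psi_o(y)=p_oe^y-(1-p_o)e^{-y}+1-2p_o,\qquad p_o=\mu(1|o).$$
The four functions $1,\psi_o,\psi_o',\psi_o\psi_o'$ are linearly independent.

*Case $m=1$, $k\ge3$.* Up to a positive constant, $\omega=Z\,dY$. The level set $\{Y=L\}$ meets the two rays spanned by $\pm(k-1,-1,\dots,-1)$. As $L\to\infty$, the value of $Z$ is of order $L^{k-1}$ at the first intersection and $L^{1/(k-1)}$ at the second. Lemma 4 gives $\kappa=0$. Since $Z$ is not constant on these connected level sets, we also have $dZ\wedge dY\not\equiv0$.

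The flow exists for all time because its velocity is bounded. Suppose that $Z\dot Y\le-\alpha<0$ for all large $t$. Then $Y$ is bounded, so $\theta$ and $Z$ are bounded. Thus $\dot Y$ is eventually below a negative constant, which contradicts $Y>0$. By (4), this proves (b).

*Case $m\ge2$, $k\ge3$.* Hold the blocks $o\ge3$ at their initial values, where $\xi_o=0$. Restrict the second block to the line above, and let $w$ be the vector $v$ placed in that block. For $u,u'$ in the first block,
$$\begin{aligned}
\omega(u)&=A_{11}\langle\xi_1,u\rangle+A_{12}\psi_2\langle v,u\rangle,\\
\omega(w)&=A_{12}\langle\xi_1,v\rangle+A_{22}\psi_2\|v\|^2,\\
d\omega(u,w)&=A_{12}\big(\langle v,\partial_u\xi_1\rangle-\psi_2'\langle v,u\rangle\big),\\
d\omega(u,u')&=A_{11}(dZ_1\wedge dY_1)(u,u').
\end{aligned}$$
Consider
$$(\omega\wedge d\omega)(u,u',w)=\omega(u)\,d\omega(u',w)-\omega(u')\,d\omega(u,w)+\omega(w)\,d\omega(u,u').$$
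If $A_{12}=0$, this equals $A_{11}A_{22}\psi_2\|v\|^2(dZ_1\wedge dY_1)(u,u')$, which is not identically zero by the previous case.

If $A_{12}\ne0$, expand it in $1,\psi_2,\psi_2',\psi_2\psi_2'$. The coefficient of $\psi_2'$ is
$$-A_{11}A_{12}\big(\langle\xi_1,u\rangle\langle v,u'\rangle-\langle\xi_1,u'\rangle\langle v,u\rangle\big).$$
Move the first block from its initial value along the centered indicator of the second action. Then $\xi_1$ is a nonzero multiple of that indicator, which is not parallel to $v$ because $k\ge3$. The choice $u=\xi_1$, $u'=v$ makes the coefficient nonzero. In either case $\omega\wedge d\omega\not\equiv0$, so the actor can collapse by Theorem 3, and $\kappa=0$.

*Case $k=2$.* The lines above give global coordinates $y_1,\dots,y_m$. Up to a positive constant,
$$\omega=\sum_j\omega_j\,dy_j,\qquad\omega_j=\sum_iA_{ij}\psi_i,\qquad d\omega=\sum_{i<j}A_{ij}(\psi_i'-\psi_j')\,dy_i\wedge dy_j.$$
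Each $\psi_i'$ is a nonconstant function of $y_i$ alone. So $d\omega=0$ exactly when $A$, and hence $K$, is diagonal. Together with the first two cases, this proves (a).

Now let $m\ge3$, and let $A$ be non-diagonal. Put $a_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$, and relabel so that $|a_{12}|$ is largest among the off-diagonal entries. Positive definiteness gives $0<|a_{12}|<1$. The coefficient of $dy_1\wedge dy_2\wedge dy_3$ in $\omega\wedge d\omega$ is
$$\omega_1A_{23}(\psi_2'-\psi_3')+\omega_2A_{13}(\psi_3'-\psi_1')+\omega_3A_{12}(\psi_1'-\psi_2').$$
The products $\psi_i\psi_j'$ are linearly independent. The coefficient of $\psi_3\psi_1'$ is $A_{12}A_{33}-A_{13}A_{23}$, a positive multiple of $a_{12}-a_{13}a_{23}$. It is nonzero because $|a_{13}a_{23}|\le a_{12}^2<|a_{12}|$. Hence $\omega\wedge d\omega\not\equiv0$, and Theorem 3 completes the proof of (c). ∎
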